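# The Number of States an Asymmetric Encoding-Decoding Scheme Needs to Beat the Huffman Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamamoto and Iwata showed that an asymmetric encoding-decoding scheme (AEDS) with 2 states (resp. 5 states) beats the Huffman code when a child of the root of the Huffman tree has weight above 0.61803 (resp. 0.56984). We ask how many states are really necessary, for i.i.d. sources and binary codewords. The optimal threshold for $N\ge2$ states turns out to be the root of $r^N=(1-r)^{N-1}$. Thus 0.61803 cannot be improved, 0.56984 needs only 3 states, and 5 states reach 0.53860. More generally, a source with $M=2^k$ probabilities $p_1\ge\dots\ge p_M>0$ can be compressed below $k$ bits per symbol with $N$ states if and only if $p_1^N>p_M^{N-1}(p_{M-1}+p_M)$. An explicit AEDS attains this, and the converse covers every lossless finite-state encoder. For an arbitrary non-dyadic source on a finite alphabet, we find the least number of states that beats the Huffman code up to a factor of 4 and an additive constant. We also obtain the optimal $N$-state AEDS for uniform sources whose size is within a relative distance of about $1/(2N)$ from a power of two.

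**Index Terms.** AEDS, ANS, Huffman code, finite-state encoder.

## I. Introduction

The Huffman code [2] is optimal among codes that keep no state between symbols. A few states can be enough to improve on it, as the AIFV codes [4], [5] and the tabled asymmetric numeral systems (tANS) [3] show. Yamamoto and Iwata [1] recently generalized the tANS to the AEDS, which encodes backward, decodes forward, and can have far fewer states than source symbols.

Let $P_R\ge 1/2$ be the weight of the heavier child of the root in the Huffman tree. The Type-I AEDS of [1] beats the Huffman code with 2 states if $P_R>0.61803$. Their Type-II AEDS does so with 5 states if $P_R>0.56984$. These numbers come from two particular designs. It is natural to ask whether they reflect a real limit, and what the limit is for $N$ states.

The earlier results known to us do not settle this. The analyses of the tANS in [1], [7], [8] bound the loss relative to the entropy. The golden ratio also occurs in the redundancy of AIFV codes [5]. Hashimoto and Iwata [6] proved that the Huffman code cannot be beaten with one bit of decoding delay, which restricts the delay and not the number of states. The converse bounds for finite-state encoders of Ziv and Lempel [9] and Merhav [10] do not exceed the entropy, so they cannot exclude a rate between the entropy and the Huffman length.

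In this paper, we give a construction and a converse that match for every $N$ when the Huffman code has fixed length, and in particular for binary sources. For all other non-dyadic sources they match up to absolute constants.

Section II fixes the model. In Section III, we construct an AEDS by exchanging subtrees around a ring of code trees. In Section IV, we determine the minimum number of states. In Section V, we apply the same converse technique to uniform sources. The theorems are proved in Appendixes A–E.

We write $\lg$ for $\log_2$. The source is i.i.d. on an alphabet $\mathcal S$ of finite size $M\ge2$, with probabilities $p_1\ge\dots\ge p_M>0$. It is *dyadic* if every $p_i$ is a power of two.

## II. AEDS and Finite-State Encoders

A finite-state encoder has a finite state set $\mathcal X$. On reading $s\in\mathcal S$ in state $x$, it emits a binary word of length $l(x,s)\ge0$ and moves to a state $F(x,s)$. It is *lossless* [9], [10] if, for every $n$, the initial state, the final state and the concatenated output determine the input of length $n$. Uniquely decodable codes that switch among $N$ code trees, such as AIFV codes, are lossless encoders with $N$ states.

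An AEDS [1] is an encoder in which, for each state $y$, the pairs $(x,s)$ with $F(x,s)=y$ have distinct codewords forming a prefix-free set. It reads the data backward, and the decoder retraces its steps from the final state. With input and output both read backward, an AEDS is a lossless encoder.

Equivalently, an AEDS is a forest with one binary tree for each state, whose leaves are labeled bijectively by $\mathcal X\times\mathcal S$. The tree containing the leaf $(x,s)$ gives $F(x,s)$, and the path to that leaf gives the codeword.

The average code length $L$ is the limit of the expected output length per symbol. If the state chain is irreducible with stationary distribution $Q$, then
$$L=\sum_{x\in\mathcal X}\sum_{s\in\mathcal S}Q(x)p(s)\,l(x,s). \tag{1}$$
Aperiodicity is not needed for (1), and we do not require it. For a reducible chain, $L$ is a weighted mean of the values (1) over the closed classes. Each closed class of a lossless encoder (resp. AEDS) is again a lossless encoder (resp. AEDS). Hence it suffices to prove converses for irreducible encoders.

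A *code tree* $T$ has leaf set $\mathcal S$, and each of its internal nodes has two children. For a node $V$, let $\ell(V)$ be its depth and $P(V)$ the probability of the leaves in its subtree. Two nodes are *disjoint* if neither lies in the subtree of the other. We denote the average code lengths of $T$ and of the Huffman code by $L_T$ and $L_H$.

Let $N^*(p)$ be the least number of states of a lossless encoder with $L<L_H$, and let $N^*_A(p)$ be the same quantity for AEDSs. Clearly $N^*(p)\le N^*_A(p)$.

## III. AEDS Based on a Ring of Code Trees

### A. Ring AEDS with $N$ states

Choose nodes $A_1,\dots,A_N$ and $B_1,\dots,B_N$ of a code tree $T$ such that $A_N$ and $B_1$ are disjoint. Repetitions and the root are allowed. Start with $N$ copies of $T$, indexed modulo $N$, and label the leaves of copy $j$ by $(j,s)$. For each $j$, perform the following operation.

**Swap $j$:** exchange the subtree at position $B_j$ of tree $j$ with the subtree at position $A_j$ of tree $j+1$.

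Tree $j$ is changed at the positions $A_{j-1}$ and $B_j$. If these are not disjoint, the swap at the deeper position is done first, and swap $j-1$ is done first if they coincide. Tree 1 imposes no such constraint, so an admissible order exists. We call the resulting forest a *ring AEDS*.

**Theorem 1.** *The ring AEDS satisfies $L<L_T$ if*
$$\prod_{j=1}^N P(A_j)>\prod_{j=1}^N P(B_j)\qquad\text{and}\qquad \sum_{j=1}^N\ell(A_j)>\sum_{j=1}^N\ell(B_j). \tag{2}$$

Theorem 1 is proved in Appendix A. For $N=1$, it is the classical observation that a heavier node should not lie deeper than a lighter one. For larger $N$, no single swap needs to be an improvement. The first inequality in (2) makes the state circulate around the ring, as in Kolmogorov's cycle criterion [13]. The second makes each turn save bits.

### B. Type-III AEDS

Let the right and left children of the root have weights $P_R\ge P_L$. For $N\ge2$, let every $A_j$ be the right child, let $B_1,\dots,B_{N-1}$ be the left child, and let $B_N$ be the root. Continuing the numbering of [1], we call this the *Type-III AEDS*.

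Let $\omega_N$ be the unique solution in $(1/2,1)$ of
$$r^N=(1-r)^{N-1}. \tag{3}$$

**Theorem 2.** *Let $N\ge2$ and $P_R>\omega_N$. Put $z=P_L/P_R$ and $\gamma=1-z^{N-1}-z^N$. The Type-III AEDS with $N$ states attains the reduction*
$$L_T-L=\frac{(P_R-P_L)\,\gamma}{N\gamma+z+z^2+\dots+z^N}>0. \tag{4}$$

The proof is also in Appendix A. Table I lists some thresholds. Taking logarithms in (3) gives $\omega_N=\frac12+\frac{\ln2}{4N-2}+O(N^{-3})$.

*Table I. The thresholds $\omega_N$.*

| $N$ | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|
| $\omega_N$ | 0.61803 | 0.56984 | 0.54970 | 0.53860 | 0.53156 | 0.52312 |

For $N=2$, we recover the two-state Type-I AEDS. The case $N=3$ is shown in Table II. Each prefix there is followed by the codeword of $s$ within its own half of $T$.

*Table II. Type-III AEDS with 3 states (prefix, next state).*

| State | $s$ in the right half | $s$ in the left half |
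|---|---|---|
| 1 | empty, 3 | 1, 2 |
| 2 | 0, 1 | 11, 1 |
| 3 | 0, 2 | 10, 1 |

For $N=3$, the reduction (4) equals $(P_R^3-P_L^2)/(2+P_R^2)$. The reduction of the Type-II AEDS [1, Theorem 2] has the same numerator and the larger denominator $2+P_R^2+P_R-P_R^3$. Hence these three states do strictly better than those five whenever $P_R>\omega_3$. For instance, at $P_R=0.65$ the reductions are 0.0628 and 0.0544.

## IV. Minimum Number of States

### A. Sources with $2^k$ symbols

The following theorem is our main result.

**Theorem 3.** *Let $M=2^k$ and $N\ge1$. The following statements are equivalent.*

1. *Some lossless encoder with at most $N$ states has $L<k$.*
2. *Some AEDS with at most $N$ states has $L<k$.*
3. *The source satisfies*
$$p_1^N>p_M^{N-1}(p_{M-1}+p_M). \tag{5}$$

Theorem 3 is proved in Appendix C, using a lemma from Appendix B.

**Corollary 1.** *If the source is not uniform and has a fixed-length Huffman code, then*
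$$N^*(p)=N_A^*(p)=\left\lfloor\frac{\lg(1+p_{M-1}/p_M)}{\lg(p_1/p_M)}\right\rfloor+1 .$$
*In particular, for $N\ge2$, a binary source with $p_1=r$ can be compressed below one bit per symbol with $N$ states if and only if $r>\omega_N$.*

*Proof.* Here $M=2^k$ and $L_H=k$. Solve (5) for $N$. For $M=2$, (5) reads $r^N>(1-r)^{N-1}$. ∎

Thus $\omega_N$ is the best possible threshold in terms of $P_R$, whatever the direction of encoding and the decoding delay. For instance, a coin with $r=0.51$ is compressed by an AEDS with 18 states, and by no lossless encoder with 17.

**Remark 1.** The largest probability of a block of $N$ symbols is $p_1^N$, and the two smallest are $p_M^N$ and $p_M^{N-1}p_{M-1}$. Apply Theorem 3 with one state to the source of blocks. It follows that, for $M=2^k$, $N$ states can compress below $k$ bits per symbol exactly when the Huffman code for blocks of length $N$ can.

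### B. General sources

We call a code tree *sorted* if, at every positive depth, the nodes can be listed in order of weight with siblings adjacent. This is a levelwise form of Gallager's sibling property [12]. Any tree can be sorted from the bottom up without changing its code lengths.

Fix a sorted Huffman tree, let $l_{\min}$ be its shortest code length, and define
$$\Gamma=\min_{\theta\in\mathbb R}\ \max_{A,B}\left[\lg\frac{P(A)}{P(B)}+\theta\,(\ell(A)-\ell(B))\right], \tag{6}$$
where $A$ and $B$ range over all nodes, including the root. Geometrically, $\Gamma$ is the least vertical width of a straight strip containing all the points $(\ell(V),\lg P(V))$.

**Theorem 4.** *For every non-dyadic source, $\Gamma>0$ and*
$$\frac{l_{\min}}{l_{\min}+3}\cdot\frac1\Gamma-1\;<\;N^*(p)\;\le\;N_A^*(p)\;\le\;\frac1\Gamma+5. \tag{7}$$

The proof is given in Appendix D. The coefficient on the left is at least $1/4$, and it tends to 1 as $l_{\min}$ grows. In particular, $N_A^*(p)<4N^*(p)+9$ for every non-dyadic source. For a dyadic source, $L_H$ equals the entropy and cannot be improved.

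## V. Optimal AEDS for Uniform Sources

In [1, Section III-D], Type-I and Type-II AEDSs are optimized numerically for uniform sources. Finding the optimal AEDS with a given number of states is posed as an open problem in that paper. We solve it for uniform sources whose size is near a power of two.

**Theorem 5.** *Let $L_N(M)$ be the least average code length of an AEDS with at most $N$ states for the uniform source on $M\ge2$ symbols. Let $k$ and $\rho$ be positive integers. Then*
$$L_N(M)=k+\frac{\rho}{M}\left(\sum_{i=N+1}^{2N}\frac1i\right)^{-1}\quad\text{if } M=2^k+\rho \text{ and } (2N-1)\rho\le2^k, \tag{8}$$
$$L_N(M)=k-\frac{\rho}{M}\left(\sum_{i=N}^{2N-1}\frac1i\right)^{-1}\quad\text{if } M=2^k-\rho \text{ and } 2N\rho\le2^k. \tag{9}$$
*Without the upper limits on $\rho$, the right-hand sides remain lower bounds.*

Theorem 5 is proved in Appendix E. For $N=1$, it gives the length of the phased-in code. For $N=2$ and $64<M<128$, it covers $M\le85$ and $M\ge96$.

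For instance, $L_2(80)=6+12/35\approx6.3429$, compared with 6.3556 in [1] and 6.4 for the Huffman code. Also $L_2(96)=6.6$, so the two-state Type-I AEDS is optimal at $M=96$.

## VI. Concluding Remarks

The two thresholds of [1] are the first two terms of the sequence $\omega_N$ defined by (3). Each term is attained by an AEDS with $N$ states and is optimal among all lossless encoders with $N$ states.

When the Huffman code has unequal lengths, we have determined $N^*(p)$ only within the bounds (7), and we do not know whether $N^*(p)=N_A^*(p)$ always holds. We have also not determined the thresholds of the narrower classes of state-divided AEDSs and tANSs.

## Appendix

### A. Proofs of Theorems 1 and 2

Let $Q$ be any stationary distribution of the ring AEDS, and give the leaf $(j,s)$ the weight $Q(j)p(s)$. Let $a_j$ be the weight that swap $j$ moves into tree $j$, and $b_j$ the weight that it moves into tree $j+1$.

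Tree $j$ has weight $Q(j)$ before the swaps. By stationarity, it has the same weight after them. Hence $a_j-b_j$ has a value $J$ independent of $j$.

The total weighted depth of the leaves is $L_T$ at the start, and swap $j$ lowers it by $J(\ell(A_j)-\ell(B_j))$. Therefore
$$L_T-L=J\sum_{j=1}^N(\ell(A_j)-\ell(B_j)). \tag{10}$$
It remains to show that $J>0$.

Let $\epsilon_j=1$ if $A_{j-1}$ is at or below $B_j$. Let $\epsilon'_j=1$ if $B_{j+1}$ is strictly below $A_j$. Otherwise these numbers are 0. By the order of the swaps,
$$b_j=Q(j)P(B_j)-\epsilon_jJ,\qquad a_j=Q(j+1)P(A_j)+\epsilon_j'J.$$
Hence
$$Q(j+1)P(A_j)-Q(j)P(B_j)=(1-\epsilon_j-\epsilon'_j)J. \tag{11}$$

Put $\pi_1=1$. For $1\le j\le N$, put $\phi_j=\pi_jP(B_j)$ and $\pi_{j+1}=\phi_j/P(A_j)$. Dividing (11) by $\phi_j$ and summing, we obtain
$$Q(1)\left(\frac1{\pi_{N+1}}-1\right)=J\sum_{j=1}^N\frac{1-\epsilon_j-\epsilon_j'}{\phi_j}. \tag{12}$$

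We claim that the sum on the right is positive. Since $A_N$ and $B_1$ are disjoint, $\epsilon_1=\epsilon'_N=0$. For $2\le j\le N$, at most one of $\epsilon_j$ and $\epsilon'_{j-1}$ equals 1. If $\epsilon'_{j-1}=1$, then $\phi_{j-1}=\pi_jP(A_{j-1})\ge\phi_j$. Thus
$$\frac{\epsilon_j}{\phi_j}+\frac{\epsilon'_{j-1}}{\phi_{j-1}}\le\frac1{\phi_j},$$
and the sum in (12) is at least $1/\phi_1$.

If $Q(1)=0$, then (12) gives $J=0$, and (11) gives $Q=0$, which is impossible. So $Q(1)>0$. By (2), $\pi_{N+1}<1$, and hence $J>0$. This proves Theorem 1.

For the Type-III AEDS, (10) gives $L_T-L=J$, and (11) becomes
$$P_RQ(j+1)-P_LQ(j)=J\quad(j<N),\qquad P_RQ(1)=Q(N).$$
The first equations show that $Q(j)$ is $J/(P_R-P_L)$ plus a multiple of $z^j$. The last one, which reads $Q(1)=(1+z)Q(N)$, then makes $Q(j)$ proportional to $\gamma+z^j$. Normalizing gives (4). Finally, $\gamma>0$ is equivalent to $P_R^N>P_L^{N-1}$. ∎

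### B. An exchange lemma

Consider an irreducible lossless encoder with exactly $N$ states, stationary distribution $Q$ and average code length $L$. We use its Kraft matrix [10],
$$\mathsf K_{xy}=\sum_{s:F(x,s)=y}2^{-l(x,s)}.$$
At most $2^m$ inputs of length $n$ lead from $x$ to $y$ with $m$ output bits. Hence the entries of $\mathsf K^n$ are $O(n)$, and the spectral radius of $\mathsf K$ is at most 1, as in [10, Theorem 1]. By the Perron–Frobenius theorem, there is a positive vector $u$ with
$$\sum_xu(x)\mathsf K_{xy}\le u(y)\quad\text{for all }y. \tag{13}$$
For an AEDS, Kraft's inequality allows us to take $u\equiv1$.

As in Larmore and Hirschberg [11], we represent unit changes of a code length by coins. Fix $\theta>0$. A *coin* is a pair $(x,m)\in\mathcal X\times\mathbb Z$. It has *width* $w=u(x)2^m$, *value* $v=Q(x)$ and *density* $d=v/w^\theta$.

Each state has exactly one coin with density in $(2^{-\theta},1]$. Number these coins $1,\dots,N$ in order of nonincreasing density. Extend the numbering to $\mathbb Z$ so that coin $j+N$ is $(x,m+1)$ when coin $j$ is $(x,m)$. Then $d_j$ is nonincreasing in $j$, and
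$$w_{j+N}=2w_j,\qquad v_{j+N}=v_j,\qquad d_{j+N}=2^{-\theta}d_j. \tag{14}$$
Put $K_j=\sum_{i<j}w_i$.

Let $l_0:\mathcal S\to\mathbb Z$ be any reference lengths, with mean $L_0$. For $C\subseteq\mathcal S$, write $\kappa(C)=\sum_{s\in C}2^{-l_0(s)}$ and $P(C)=\sum_{s\in C}p(s)$.

**Lemma 1.** *For every $j\in\mathbb Z$, there are sets $C_i\subseteq\mathcal S$ for $i\in\mathbb Z$, all but finitely many empty, such that*
$$\sum_{i\ge j}\kappa(C_i)w_i-\sum_{i<j}\kappa(C_i)w_i\le(1-\kappa(\mathcal S))K_j, \tag{15}$$
$$\sum_{i\ge j}P(C_i)v_i-\sum_{i<j}P(C_i)v_i=L_0-L. \tag{16}$$

*Proof.* Let $g(x)$ be the least $m$ for which $(x,m)$ has number at least $j$. Then $K_j=\sum_xu(x)2^{g(x)}$. Define
$$g_s(x)=g(F(x,s))-l(x,s)+l_0(s).$$
From (13) and from stationarity, respectively,
$$\sum_{s,x}2^{-l_0(s)}u(x)\left(2^{g_s(x)}-2^{g(x)}\right)\le(1-\kappa(\mathcal S))K_j,$$
$$\sum_{s,x}p(s)Q(x)\left(g_s(x)-g(x)\right)=L_0-L.$$
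If coin $i$ is $(x,m)$, let $C_i$ consist of the symbols $s$ with $g(x)\le m<g_s(x)$ or $g_s(x)\le m<g(x)$. The first case can occur only for $i\ge j$, and the second only for $i<j$. Writing each difference above as a sum over $m$ gives (15) and (16). ∎

### C. Proof of Theorem 3

Clearly 2) implies 1).

To derive 2) from 3), take the complete tree of depth $k$ in which the two least probable symbols are siblings. Let every $A_j$ be the most probable leaf. Let $B_1,\dots,B_{N-1}$ be the least probable leaf, and let $B_N$ be its parent. The nodes $A_N$ and $B_1$ are disjoint; for $N=1$ this follows from (5). Theorem 1 now gives $L<k$.

We prove that 1) implies 3). Put $R=p_1/p_M$ and $c=p_{M-1}/p_M$, so that $1\le c\le R$. Condition (5) reads $R^N>1+c$, and it persists when $N$ increases. So suppose, for a contradiction, that an irreducible encoder with exactly $N$ states has $L<k$ while
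$$R^N\le1+c. \tag{17}$$

If $N=1$, then (13) is Kraft's inequality, so $L\ge L_H$. By (17), Huffman's procedure can pair off all symbols before it uses a merged node. For $M\ge4$, the $M/2$ sums again satisfy (17). By induction $L_H=k$, a contradiction.

Let $N\ge2$, and apply Lemma 1 with $\theta=1$ and $l_0\equiv k$. For a given $j$, call a pair $(s,i)$ with $s\in C_i$ *bought* if $i\ge j$ and *sold* if $i<j$. Assign to it the width $w_i$ and the value $(p(s)/p_M)v_i$. Let $W_j$ be the total bought width.

By (15) and (16), the sold width is at least $W_j$, and the bought value strictly exceeds the sold value. In particular $W_j>0$. The bought value is at most $Rd_jW_j$.

*Step 1: coin $j$ is bought.* The sold value is at least $d_{j-1}W_j$. Hence
$$d_{j-1}<Rd_j\quad\text{for all }j. \tag{18}$$
If no bought pair had $i=j$, the same comparison, followed by (18), would give
$$d_{j-1}<Rd_{j+1}\le R^{N-1}d_{j+N-1}=R^{N-1}d_{j-1}/2.$$
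This is impossible, because $R^{N-1}\le(1+c)/R\le2$. Therefore $W_j\ge w_j$.

*Step 2: a sharper inequality.* Put $t_j=\min\{1,w_{j-1}/W_j\}$. One possible sold pair consists of the least probable symbol and coin $j-1$. It has width $w_{j-1}$ and value $d_{j-1}$ per unit width. Every other sold pair has value per unit width at least $\min\{cd_{j-1},d_{j-2}\}$, which is at least $d_{j-1}$. Hence
$$Rd_j>t_jd_{j-1}+(1-t_j)\min\{cd_{j-1},d_{j-2}\}.$$
The sequence $e_j=R^jd_j$ is increasing by (18). Multiplying by $R^{j-1}$ and using $c\le R$, we obtain
$$e_j>t_je_{j-1}+(1-t_j)\,c\,e_{j-2}. \tag{19}$$

*Step 3: one period.* Fix $j$. For $n\ge j$, put $\tau_n=t_{j+1}\cdots t_n$, with $\tau_j=1$. Induction on $n$, using (19) and the monotonicity of $e$, gives
$$e_n>e_{j-1}\left(\tau_n+(1-\tau_n)c\right).$$
At $n=j+N-1$, the left side equals $e_{j-1}R^N/2$, which is at most $e_{j-1}(1+c)/2$. Since $c\ge1$, it follows that
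$$t_{j+1}\cdots t_{j+N-1}>\tfrac12\quad\text{for all }j. \tag{20}$$

*Step 4: the contradiction.* By Step 1, $t_i\le w_{i-1}/w_i$. So the product in (20) is at most $w_j/w_{j+N-1}=w_j/(2w_{j-1})$. Hence the widths are strictly increasing.

Since $N\ge2$, (20) also gives $t_j>1/2$ for every $j$. Thus $W_j<2w_{j-1}<2w_j$, so exactly one pair is bought, and it has $i=j$. Every sold pair is narrower than $w_j$, so at least two pairs are sold.

Now choose $j$ with the smallest $v_j$. The bought value is at most $Rv_j$, and the sold value is at least $2v_j$. Hence $R>2$. But (17) gives $R^2\le1+R$, so $R<2$. ∎

### D. Proof of Theorem 4

The $2^{l_{\min}}$ nodes of depth $l_{\min}$ have mean weight $2^{-l_{\min}}$. Comparing the heaviest and the lightest of them with the root shows that the maximum in (6) is at least $l_{\min}|\theta-1|$. So the minimum is attained. Let $\theta$ be a minimizer and put $\beta=|\theta-1|$. Then
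$$\beta\le\Gamma/l_{\min}. \tag{21}$$
If $\Gamma=0$, then $\theta=1$ and $P(V)=2^{-\ell(V)}$ for all $V$, so the source is dyadic. Hence $\Gamma>0$.

*1) Upper bound.* Call the bracket in (6) the *score* of the pair $(A,B)$, and call $\ell(A)-\ell(B)$ its *slope*. All scores lie in $[-\Gamma,\Gamma]$. Since $\theta$ is a minimizer, some pair of score $\Gamma$ has slope $\ge0$, and some pair of score $\Gamma$ has slope $\le0$.

Let $D$ be the depth of the tree and $n=\lfloor1/\Gamma\rfloor+3$. Select $n$ pairs of score $\Gamma$ in turn. Take a nonpositive slope when the sum of the previous slopes is positive, and a nonnegative slope otherwise. The sum then stays in $[1-D,D]$. Every integer in $[-D,D]$ is a slope, so one further pair makes the sum equal to 1.

Finally, add the pair formed by the heavier and the lighter child of the root. It has slope 0 and nonnegative score. For these $N=n+2$ pairs,
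$$\lg\frac{\prod_jP(A_j)}{\prod_jP(B_j)}\ge(n-1)\Gamma-\theta\ge(n-2)\Gamma-1>0.$$
Thus (2) holds. Reorder the $A_j$ and the $B_j$ separately so that $A_N$ and $B_1$ are the two children of the root. Theorem 1 gives $N_A^*(p)\le1/\Gamma+5$.

*2) Weights of arbitrary sets.* Put $X=(1+3/l_{\min})\Gamma$. The lower bound in (7) is $N^*(p)>1/X-1$, so we may assume $X<1$. By (21), $\beta\le X/4<1/4$, and hence $\theta>0$.

Let $l_0$ be the Huffman lengths, and put $G=\Gamma+|\lg(2^\theta-1)|$. We claim that, for some $\mu>0$,
$$\mu\,\kappa(C)^\theta\le P(C)\le2^G\mu\,\kappa(C)^\theta\quad\text{for all }C\subseteq\mathcal S. \tag{22}$$

First let $C$ consist of leaves of depth at least $h$, with $\kappa(C)=m2^{-h}$ for an integer $m$. Then $P(C)$ lies between the total weights of the $m$ lightest and the $m$ heaviest nodes of depth $h$. We show this by downward induction on $h$, the case $h=D$ being clear. If $C$ has $m'$ leaves at depth $h$, its other leaves weigh at most as much as the $2(m-m')$ heaviest nodes of depth $h+1$. In a sorted tree, those are the children of $m-m'$ internal nodes of depth $h$. This gives the upper bound, and the lower bound is symmetric.

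In particular, over all sets $C$ for which $\kappa(C)$ is a power of two, $P(C)/\kappa(C)^\theta$ varies by a factor of at most $2^\Gamma$.

Now take any nonempty $C$. Start from singletons and repeatedly merge two parts with equal $\kappa$. This partitions $C$ into parts whose $\kappa$-values are distinct powers of two, $x_1>x_2>\cdots$. Each tail $y_i=\sum_{i'>i}x_{i'}$ lies in $[0,x_i]$. The function $y\mapsto(x_i+y)^\theta-y^\theta$ is monotone, so its value at $y_i$ lies between $x_i^\theta$ and $(2^\theta-1)x_i^\theta$. Summing over $i$ shows that $\kappa(C)^\theta/\sum_ix_i^\theta$ lies between 1 and $2^\theta-1$. This proves (22).

*3) Lower bound.* Suppose that an irreducible lossless encoder with $N$ states has $L<L_H$. Apply Lemma 1 with the present $\theta$ and $l_0$, and put $\alpha_i=\kappa(C_i)w_i$. By (15), (16) and (22), after rescaling the $\alpha_i$ by a common factor,
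$$\sum_{i\ge j}\alpha_i=1\le\sum_{i<j}\alpha_i,\qquad 2^G\sum_{i\ge j}d_i\alpha_i^\theta>\sum_{i<j}d_i\alpha_i^\theta. \tag{23}$$
We deduce that
$$\theta<N(G+\beta). \tag{24}$$

- If $\theta=1$, then (23) gives $d_{j-1}<2^Gd_j$ for all $j$. Multiplying $N$ consecutive inequalities gives (24).
- If $\theta<1$, put $S_j=\sum_{i\ge j}d_i^{1/\beta}$. By Hölder's inequality, $\sum_{i\ge j}d_i\alpha_i^\theta\le S_j^\beta$. Also $\sum_{i<j}d_i\alpha_i^\theta\ge d_{j-1}$. Hence $S_{j-1}=S_j+d_{j-1}^{1/\beta}<2^{1+G/\beta}S_j$. Since $S_{j-N}=2^{\theta/\beta}S_j$ by (14), we obtain (24).
- If $\theta>1$, put $S_j=\sum_{i<j}d_i^{-1/\beta}$. By Hölder's inequality, $\sum_{i<j}d_i\alpha_i^\theta\ge S_j^{-\beta}$. Also $\sum_{i\ge j}d_i\alpha_i^\theta\le d_j$. Hence $S_{j+1}=S_j+d_j^{-1/\beta}<2^{1+G/\beta}S_j$. Since $S_{j+N}=2^{\theta/\beta}S_j$, we again obtain (24).

For $\theta\ge1$ we have $2^\theta-1\le2^{2\beta}$, and for $\theta<1$ we have $2^\theta-1\ge1-2\beta\ln2$. In both cases $|\lg(2^\theta-1)|\le2\beta/(1-2\beta)$. By (21),
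$$G+\beta\le\frac{\Gamma+3\beta}{1-2\beta}\le\frac{X}{1-2\beta}.$$
Therefore (24) yields
$$N>\frac{(1-\beta)(1-2\beta)}{X}\ge\frac{1-3\beta}X\ge\frac1X-\frac34 .\qquad∎$$

### E. Proof of Theorem 5

*1) Construction.* For (8), use the states $i=N+1,\dots,2N$. In state $i$, let $i\rho$ of the symbols lead to the cyclically next state, and let the others keep the state. This is possible because $2N\rho\le M$. The moves from $2N$ to $N+1$ emit $k+1$ bits, and all other transitions emit $k$ bits.

The Kraft sum of the transitions into state $i$ is $(M-i\rho+(i-1)\rho)2^{-k}=1$. So these lengths define an AEDS. Its stationary distribution is proportional to $1/i$, which gives the length in (8).

For (9), use the states $i=N,\dots,2N-1$. In state $i$, let $i\rho\le M$ symbols lead to the cyclically previous state, and let the others keep the state. The moves from $N$ to $2N-1$ emit $k-1$ bits, and all other transitions emit $k$ bits. The Kraft sum into state $i$ is $(M-i\rho+(i+1)\rho)2^{-k}=1$. Again $Q(i)$ is proportional to $1/i$, which gives the length in (9).

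*2) Converse.* The right-hand sides of (8) and (9) decrease with $N$. So we may consider an irreducible AEDS with exactly $N$ states. Apply Lemma 1 with $u\equiv1$, $\theta=1$ and $l_0\equiv k$.

For $d\in\{d_{j-1},d_j\}$, we have $v_i\le dw_i$ when $i\ge j$ and $v_i\ge dw_i$ when $i<j$. Since $P(C)=2^k\kappa(C)/M$, (15) and (16) give
$$k-L\le\frac{2^k-M}{M}\,dK_j .$$
Put $n_j=K_{j+1}/w_j>1$, which has period $N$ in $j$. For every $j$, we obtain $L-k\ge(\rho/M)v_jn_j$ if $M=2^k+\rho$, and $k-L\le(\rho/M)v_j(n_j-1)$ if $M=2^k-\rho$. The $v_j$ sum to 1 over a period. Hence it suffices to prove
$$\sum_{j=1}^N\frac1{n_j}\le\sum_{i=N+1}^{2N}\frac1i,\qquad \sum_{j=1}^N\frac1{n_j-1}\ge\sum_{i=N}^{2N-1}\frac1i. \tag{25}$$

Each residue class modulo $N$ contains exactly one coin of width 1. For that coin, $n_j$ is the right end of the unit interval $[K_j,K_{j+1}]$, and these intervals do not overlap. So the sorted values $n_{(1)}\le\dots\le n_{(N)}$ differ by at least 1. In other words, $n_{(i)}-(N+i)$ is nondecreasing in $i$.

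Put $h_i=-\ln(1-1/n_{(i)})$ and $h_i^*=-\ln(1-1/(N+i))$. Since $1-1/n_j=K_j/K_{j+1}$, both sequences sum to $\ln2$. By the previous paragraph, $h_i-h_i^*$ is first nonnegative and then nonpositive. For a smooth concave function $\varphi$, the numbers $\varphi'(h_i^*)$ are nondecreasing in $i$. Therefore
$$\sum_i\left(\varphi(h_i)-\varphi(h_i^*)\right)\le\sum_i\varphi'(h_i^*)(h_i-h_i^*)\le0.$$
The choices $\varphi(h)=1-e^{-h}$ and $\varphi(h)=1-e^{h}$ give the two inequalities in (25). ∎
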